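\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\It}{\mathcal{I}_t}
\newcommand{\Ihat}{\hat{\mathcal{I}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Tracking the Forecast-Revision Scale:\\
Short Proofs of the Smoothing Limit and of Matched-Model Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{conditional forecast-revision scale} $\It$ is the conditional standard
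deviation of the change that one observation makes to the next forecast. Foo and
Chang showed that averages of past squared revisions estimate $\It^2$ with
mean-squared error $O(T^{-2/3})$ when it varies slowly, that they have an error
floor when it switches rapidly, and that a correctly specified switching model
recovers it. We prove all three statements at full strength by a shorter route.
The floor follows from one conditioning, without the bias--variance identity
from which it was first deduced. Recovery follows from one inequality for
positive matrices, without the Birkhoff--Hopf theorem, a stationary filter, or
derivatives of the filter. Consistency of the likelihood estimator, previously
cited, is also proved. For the bias--variance identity alone we claim no
simplification: its proof remains a textbook variance computation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

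Why can a moving average fail to follow the size of forecast updates when a
fitted filter succeeds? Foo and Chang \cite{FC} answer this question with the
main theoretical result of their paper, which comes in three parts: an exact
error formula for lag-only smoothers (their Theorem~3.1), a slow--fast dichotomy
(their Corollary~3.1), and consistency of a matched state-space estimator (their
Proposition~3.1). We reprove all three and keep their numbering. Their separate
theorem on the block bootstrap is not considered here.

The argument is simplified in three places. First, the error floor is detached
from the error formula. A lag-only estimator does not see the latest move of the
switching chain, so conditioning on everything before that move turns the
estimator into a constant. Second, the comparison of the fitted and true filters
is reduced to one inequality, \eqref{eq:key}, over a block of fixed length. It
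replaces Steps~3 and~4 of \cite[Section~S10]{FC}, including a stability property
of the differentiated filter that is assumed there without proof. Third, we
observe that the log-likelihood ratio is subadditive up to a bounded error. This
gives a direct proof of parameter consistency, for which \cite{FC} relies on
\cite{DMR}. We use no result of \cite{FC} and no theorem on filter stability or
likelihood asymptotics.

\subsection{Related work and attribution}

Weighted rolling estimators of a conditional variance were analysed by Foster
and Nelson \cite{FN}. The switching example, and the observation that its floor
comes from a one-step delay, are due to Foo and Chang. They apply the
observation to the bias of the smoother, and we apply it to the smoother itself.

Our matrix estimate is a crude, elementary form of the contraction found by
Birkhoff \cite{Bir} and Hopf \cite{Hopf}; its proof is the classical
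Markov--Doeblin averaging argument. Le Gland and Oudjane \cite{LO} use the
Hilbert metric to study a filter run under a wrong model. De Castro, Gassiat and
Le Corff \cite{DGL} bound the error of a finite-state filter with estimated
parameters by combining forgetting with a sum of errors over the whole past.
Those results are quantitative. For consistency, one block and continuity are
enough.

The likelihood argument uses Wald's covering scheme \cite{Wald} and
subadditivity, which Leroux \cite{Leroux} used for hidden Markov models. Douc,
Moulines, Olsson and van Handel \cite{DMOH} avoid computing the limiting
likelihood by separating the competing laws at an exponential rate. Here mutual
singularity suffices, much as in Bowen's proof of the uniqueness of equilibrium
states \cite{Bowen}. The ingredients are therefore classical, and our
contribution is the shorter route through them.

Section~\ref{sec:scale} fixes the estimand. Section~\ref{sec:results} states the
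results and compares the proofs, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendices~\ref{app:smooth} and~\ref{app:ssm}.

\section{The Forecast-Revision Scale}
\label{sec:scale}

Let $(X_t)$ be a real square-integrable process adapted to $(\F_t)$. Its
\emph{forecast revision} at time $t$ is
$D_t=\E[X_{t+1}\mid\F_t]-\E[X_{t+1}\mid\F_{t-1}]$.

\begin{definition}[Revision variance and scale]
Put
\[
  v_t=\E[D_t^2\mid\F_{t-1}]
     =\Var\bigl(\E[X_{t+1}\mid\F_t]\bigm|\F_{t-1}\bigr),
  \qquad \It=\sqrt{v_t}.
\]
\end{definition}

The smoothing results concern the \emph{exogenous revision model}
$D_s=\sqrt{v_s}\,\xi_s$. The innovations $\xi_s$ are i.i.d.\ with mean $0$ and
variance $1$, and $\xi_s$ is independent of $\F_{s-1}$. The path $\{v_r\}$, the
sequence $\{\xi_r\}$ and a tuning $\sigma$-field $\T$ are mutually independent.
When $\kappa:=\Var(\xi_s^2)$ is finite,
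\begin{equation}
  \Var(D_s^2\mid\F_{s-1})=\kappa v_s^2 .
  \label{eq:kappa}
\end{equation}
The constants $\kappa_0,\kappa_1$ of \cite{FC} are thus lower and upper bounds
for $\kappa$.

\section{Two Estimators and Their Limits}
\label{sec:results}

\subsection{An Error Floor for Lag-Only Estimators}

\begin{definition}[Lag-only smoother]
\label{def:smoother}
Let $W_t=\{t-w,\dots,t-1\}$. An \emph{externally tuned lag-only convex smoother}
is an estimator $\hat v_t=\Ihat_t^2=\sum_{s\in W_t}a_{t,s}D_s^2$ whose weights
are nonnegative, sum to one, and are $\T$-measurable. Its effective width and
bias are
\[
  w_t^{\mathrm{eff}}=\Bigl(\sum_{s\in W_t}a_{t,s}^2\Bigr)^{-1},
  \qquad B_t=\sum_{s\in W_t}a_{t,s}(v_s-v_t).
\]
\end{definition}

\begin{theorem}[Bias--variance identity]
\label{thm:identity}
In the exogenous revision model, let $0<v_{\min}\le v_s\le v_{\max}$ and
$\kappa_0\le\kappa\le\kappa_1<\infty$. Every smoother of
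Definition~\ref{def:smoother} satisfies
\[
  \E\bigl[(\hat v_t-v_t)^2\mid\{v_r\},\T\bigr]
  =B_t^2+\sum_{s\in W_t}a_{t,s}^2\Var(D_s^2\mid\F_{s-1}),
\]
and this quantity lies between $B_t^2+\kappa_0v_{\min}^2/w_t^{\mathrm{eff}}$ and
$B_t^2+\kappa_1v_{\max}^2/w_t^{\mathrm{eff}}$.
\end{theorem}

\begin{corollary}[Slow--fast dichotomy]
\label{cor:dichotomy}
\emph{(i) Slow variation.} In Theorem~\ref{thm:identity}, take uniform weights
and $v_s=g(s/T)$ with $g$ Lipschitz. Then $B_t=O(w/T)$, and both
$\E(\hat v_t-v_t)^2$ and $\E(\Ihat_t-\It)^2$ are $O(w^2/T^2+1/w)$. For
$w\asymp T^{2/3}$ both are $O(T^{-2/3})$, so $\Ihat_t$ has root-mean-square
error $O(T^{-1/3})$.

\emph{(ii) Switching.} Let $v_t=\mu+\delta\zeta_{t-1}$ with $\mu>\delta>0$, where
$(\zeta_t)$ is a stationary symmetric Markov chain on $\{-1,1\}$ with
$\E[\zeta_t\mid\zeta_{t-1}]=\rho\zeta_{t-1}$ and $|\rho|<1$. Let $\zeta$, $\xi$
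and $\T$ be independent and $\F_t=\sigma(\zeta_r,\xi_r:r\le t)$, so that $v_t$
is predictable. For every sample size, bandwidth and smoother,
\[
  \E(\hat v_t-v_t)^2\ge\delta^2(1-\rho^2)>0 .
\]
The same holds for $\F_{t-2}\vee\T$-measurable weights, and indeed for every
real-valued estimator measurable with respect to
\[
  \G=\sigma(\zeta_r:r\le t-2)\vee\sigma(\xi_r:r\le t-1)\vee\T .
\]
No fourth moment is required in this part.
\end{corollary}

\noindent The reason for (ii) is that, given $\G$, the estimator is a constant
while the target still has variance $\delta^2(1-\rho^2)$.

\begin{remark}[What causes the floor]
Neither linearity nor external tuning matters in (ii). Any function of
$D_{t-1},D_{t-2},\dots$ has the same floor, including a smoother whose weights
are learned from those revisions. Among $\G$-measurable estimators the bound is
attained, by $\mu+\delta\rho\zeta_{t-2}$.
\end{remark}

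\subsection{The Fitted State-Space Estimator}
\label{sec:ssm}

Consider the $K$-state switching autoregression
\[
  X_t=\mu_{S_t}+\phi_{S_t}X_{t-1}+\sigma_{S_t}e_t ,
\]
where $(S_t)$ is a hidden Markov chain with transition matrix $P$, and $e_t$ is
standard normal and independent of that chain and of the earlier observations.
Write $\theta=(P,(\mu_k,\phi_k,\sigma_k)_{k\le K})$. The data are
$X_0,\dots,X_T$, and $\F_t$ is generated by the observations up to time $t$,
starting from either $0$ or $-\infty$. We assume:
\begin{enumerate}[label=(M\arabic*),leftmargin=*,itemsep=0pt]
\item The parameter set $\Theta$ is compact. On it, every $\sigma_k$ is positive
  and every $P_{ij}$ is at least some fixed $\epsilon>0$.
\item For each $\theta\in\Theta$, the chain $(S_t,X_t)$ is aperiodic and positive
  Harris recurrent.
\item The data come from the stationary chain at $\theta_0\in\Theta$, and
  $\E X_0^2<\infty$. Any $\theta\in\Theta$ giving the same stationary law to
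  $(X_t)$ is a relabelling of $\theta_0$.
\end{enumerate}
These conditions follow from those of \cite[Section~S10]{FC}. In particular, the
bound on $P$ and condition (M2) are assumptions (A1)(a) and (A2) of \cite{DMR},
which Foo and Chang adopt.

Let $g_{\theta,i}(y\mid x)$ be the $\mathcal N(\mu_i+\phi_ix,\sigma_i^2)$ density,
and define the positive matrices
\[
  M_\theta(x,y)=\bigl(g_{\theta,i}(y\mid x)P_{ij}\bigr)_{i,j},
  \qquad
  M_{a,b}(\theta)=M_\theta(X_a,X_{a+1})\cdots M_\theta(X_{b-1},X_b).
\]
The Hamilton filter \cite{Ham} predicts $S_{s+1}$ by a probability row vector
$p_s(\theta)$. It starts from $p_0(\theta)=\nu P$, for any initial law $\nu$
(which may depend on $\theta$), and evolves by
\begin{equation}
  p_b(\theta)\propto p_a(\theta)M_{a,b}(\theta),\qquad a<b.
  \label{eq:filter}
\end{equation}
With $\one$ the column vector of ones, the likelihood given $X_0$ is
$p_0(\theta)M_{0,T}(\theta)\one$. Let $\hat\theta_T$ maximise it over $\Theta$.

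If $S_t$ has predicted law $p$ and $(X_{t-1},X_t)=(x,y)$, the model's forecast of
$X_{t+1}$ is
\[
  h(y)=\frac{\sum_j\bigl(pM_\theta(x,y)\bigr)_j\,(\mu_j+\phi_jy)}
            {pM_\theta(x,y)\one}.
\]
Let $\Phi(\theta,p,x)$ be the variance of $h(Y)$ when $Y$ has density
$\sum_kp_kg_{\theta,k}(\cdot\mid x)$. The filter returns the revision variance
$v_t(\theta)=\Phi(\theta,p_{t-1}(\theta),X_{t-1})$.

\begin{proposition}[Recovery by a matched model]
\label{prop:recovery}
Assume \emph{(M1)--(M3)}, and let $t=\lfloor uT\rfloor$ with $u\in(0,1)$ fixed.
Then $\Ihat_t^{\mathrm{ssm}}:=v_t(\hat\theta_T)^{1/2}$ satisfies
$\Ihat_t^{\mathrm{ssm}}-\It\to0$ in probability as $T\to\infty$.
\end{proposition}

\begin{proof}[Proof outline]
Subadditivity gives $\hat\theta_T\to\theta_0$ up to labels. Now look only at the
last $m$ steps of the fitted and true filters. Over these steps they multiply by
nearly the same matrix, and that matrix shrinks their earlier disagreement by
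the factor $(1-\epsilon)^m$. Since $\Phi$ is continuous, the two variances are
close. Appendix~\ref{app:ssm} gives every step.
\end{proof}

\begin{remark}[Other estimators of the parameter]
After its first step, the proof uses only $t\to\infty$, stationarity of the
data, positivity of the true transition matrix, and consistency in probability
up to labels. It therefore covers any consistent estimator of $\theta_0$,
including the online fit to $X_0,\dots,X_{t-1}$.
\end{remark}

\subsection{Discussion}

\emph{The identity.} Our proof of Theorem~\ref{thm:identity} is the computation
of \cite{FC}, written directly in terms of the independent variables $\xi_s^2$.
We have not found an essentially simpler one.

\emph{The dichotomy.} In \cite{FC} the floor is obtained by proving the identity,
expanding $B_t$ in the switching chain, bounding $\E B_t^2$, and discarding the
variance term. Only the conditioning used for that bound is needed. The longer
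route also requires $\T$-measurable weights, whereas the direct one reaches the
adaptive weights allowed in the original statement. In part (i), a pointwise
inequality replaces localisation and the delta method.

\emph{Recovery.} The original proof combines the consistency theorem of
\cite{DMR}, the Birkhoff--Hopf theorem, a filter started in the infinite past,
growth bounds for the Lipschitz constant of $\Phi$, a Borel--Cantelli argument,
and stability of the differentiated filter under a fourth-moment condition. None
of these is used here. What we give up is a Lipschitz estimate in $\theta$,
which the proposition does not assert.

\section{Conclusion}
\label{sec:conclusion}

The smoothing floor is the variance of one unseen transition, and recovery by a
matched model follows from continuity over a finite block. As in \cite{FC}, the
floor concerns an observed chain and recovery concerns a hidden one. The problem
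posed there of matching minimax bounds within a single model is not addressed.

\appendix

\section{Proof of the Identity and the Dichotomy}
\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Given $\{v_r\}$ and $\T$, the estimator $\hat v_t=\sum_s(a_{t,s}v_s)\xi_s^2$ is a
fixed linear combination of independent variables with mean $1$ and variance
$\kappa$. So $\hat v_t-v_t$ has conditional mean $B_t$ and conditional variance
$\sum_sa_{t,s}^2\kappa v_s^2$. The identity follows from \eqref{eq:kappa}, and
the bounds from $\kappa_0v_{\min}^2\le\kappa v_s^2\le\kappa_1v_{\max}^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
(i) If $g$ has Lipschitz constant $\lambda$, then $|B_t|\le\lambda w/T$. Also
$w_t^{\mathrm{eff}}=w$ and
$|\hat v_t-v_t|=|\Ihat_t-\It|(\Ihat_t+\It)\ge\sqrt{v_{\min}}\,|\Ihat_t-\It|$.
Hence
\[
  v_{\min}\,\E(\Ihat_t-\It)^2\le\E(\hat v_t-v_t)^2
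  \le\lambda^2w^2/T^2+\kappa_1v_{\max}^2/w .
\]

(ii) Each $D_s=(\mu+\delta\zeta_{s-1})^{1/2}\xi_s$ with $s\le t-1$ is
$\G$-measurable, as are the weights, and therefore so is $\hat v_t$. Independence
and the Markov property give $\E[\zeta_{t-1}\mid\G]=\rho\zeta_{t-2}$. Since
$\zeta_r^2=1$,
\[
  \E\bigl[(\hat v_t-v_t)^2\mid\G\bigr]\ge\Var(v_t\mid\G)=\delta^2(1-\rho^2).
\]
Take expectations.
\end{proof}

\section{Proof of Matched-Model Recovery}
\label{app:ssm}

We prove Proposition~\ref{prop:recovery}. Step~1 uses the ergodic theorem and
three textbook facts. The other steps use no outside result.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0pt]
\item An aperiodic positive Harris chain converges in total variation to its
  invariant law from every initial law, and its stationary version is ergodic
  \cite[Theorem~13.3.3 and Chapter~17]{MT}.
\item Let $Q$ and $Q'$ be mutually singular laws of $(X_s)_{s\ge0}$. If $Q'$ has
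  density $\Lambda_n$ with respect to $Q$ on $\sigma(X_0,\dots,X_n)$ for each
  $n$, then $\Lambda_n\to0$ $Q$-almost surely \cite[Section~4.3]{Dur}.
\item Let $(X_s)$ be stationary and ergodic, and let
  $Y_{a,b}=f_{b-a}(X_a,\dots,X_b)$ be integrable with
  $Y_{a,c}\le Y_{a,b}+Y_{b,c}$ for $a<b<c$. Then
  $Y_{0,T}/T\to\inf_n\E Y_{0,n}/n$ almost surely \cite{King}.
\end{enumerate}

\paragraph{Step 1: the fitted parameter converges.}
Let $L_{a,b}(\theta)$ be the sum of the entries of $M_{a,b}(\theta)$. The vector
$\one^\top M_{a,b}/L_{a,b}$ is a mixture of rows of $P$, so its entries lie in
$[\epsilon,1]$. Thus $\epsilon L_{a,b}L_{b,c}\le L_{a,c}\le L_{a,b}L_{b,c}$, and
\[
  Z_{a,b}(\theta):=\log\frac{L_{a,b}(\theta)}{\epsilon L_{a,b}(\theta_0)}
  \qquad\text{satisfies}\qquad Z_{a,c}\le Z_{a,b}+Z_{b,c}.
\]
For row vectors $p,q$ with entries in $[\epsilon,1]$ we also have
\begin{equation}
  \epsilon^2e^{Z_{0,n}(\theta)}
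  \le\frac{qM_{0,n}(\theta)\one}{pM_{0,n}(\theta_0)\one}
  \le e^{Z_{0,n}(\theta)} .
  \label{eq:ratio}
\end{equation}
In particular $Z_{0,T}(\hat\theta_T)\ge0$. By (M1), the logarithms of the entries
of $M_\theta(x,y)$ are $O(1+x^2+y^2)$ uniformly on $\Theta$, so
$\sup_\Theta|Z_{0,n}|$ is integrable.

Fix $\theta\in\Theta$ that is not a relabelling of $\theta_0$. Let $Q_\theta$ be
the law of $(X_s)_{s\ge0}$ when $(S_0,X_0)$ has its true distribution and the
chain then moves according to $\theta$. By (M3) and the ergodic theorem, some
shift-invariant event for $(X_s)$ has stationary probability $1$ under $\theta$
and $0$ under $\theta_0$. By shift invariance and (F1), it also has
$Q_\theta$-probability $1$. So $Q_\theta$ is singular to the law of the data,
and the densities $\Lambda_n$ of (F2) tend to $0$ almost surely. Since
$\E\Lambda_n=1$, Fatou's lemma applied to $\Lambda_n-\log\Lambda_n\ge0$ gives
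$\E\log\Lambda_n\to-\infty$. Now $\Lambda_n$ is the middle term of
\eqref{eq:ratio} when $q$ and $p$ are the laws of $S_1$ given $X_0$ in the two
models. Hence $\E Z_{0,n}(\theta)<0$ for some $n$.

By continuity and dominated convergence, $\E\sup_UZ_{0,n}<0$ for some open
neighbourhood $U$ of $\theta$ in $\Theta$. Applying (F3) to $\sup_UZ_{a,b}$ gives
$\sup_UZ_{0,T}\to-\infty$, so almost surely $\hat\theta_T\notin U$ for all large
$T$. For any $\eta>0$, finitely many such $U$ cover the compact set of parameters
at distance at least $\eta$ from all relabellings of $\theta_0$. Thus
$\hat\theta_T\to\theta_0$ almost surely, up to labels. Relabelling the parameter
together with its filter leaves $v_t(\hat\theta_T)$ unchanged, so we may assume
$\hat\theta_T\to\theta_0$.

\paragraph{Step 2: one filter step shrinks ratios.}
For positive row vectors $p,q$, put
\[
  R(p,q)=\frac{\max_i q_i/p_i}{\min_i q_i/p_i}\ge1 .
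\]
We claim that every $M=M_\theta(x,y)$ satisfies
\begin{equation}
  R(pM,qM)-1\le(1-\epsilon)\{R(p,q)-1\}.
  \label{eq:contract}
\end{equation}
Rescaling either vector, or multiplying both by one positive diagonal matrix,
does not change $R$. So we may take $M=P$ and let $p,q$ be probability vectors.
Their extreme ratios $c=\min_iq_i/p_i$ and $C=\max_iq_i/p_i$ then satisfy
$c\le1\le C$. The entries of $pP$ are at most $1$, so every row vector $r\ge0$
obeys $rP\ge\epsilon(r\one)\,pP$ entrywise. Taking $r=q-cp$ and $r=Cp-q$ yields
\[
  \{c+\epsilon(1-c)\}\,pP\le qP\le\{C-\epsilon(C-1)\}\,pP .
\]
The two constants differ by $(1-\epsilon)(C-c)$, and the smaller is at least $c$.
This proves \eqref{eq:contract}.

\paragraph{Step 3: the fitted filter approaches the true one.}
Write $\hat p_s=p_s(\hat\theta_T)$ and $p_s^\circ=\Pr(S_{s+1}=\cdot\mid\F_s)$. By
Bayes' rule, $p^\circ$ obeys \eqref{eq:filter} at $\theta_0$. Each of the two
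vectors is a mixture of rows of its transition matrix, so
$R(p_s^\circ,\hat p_s)\le\epsilon^{-2}$ for all $s$. Fix $m\ge1$, let $n=t-1\ge m$,
and put
\[
  A=M_{n-m,n}(\theta_0),\qquad \hat A=M_{n-m,n}(\hat\theta_T),\qquad
  \Gamma=\max_{i,j}\bigl|\log(\hat A_{ij}/A_{ij})\bigr| .
\]
Replacing $\hat A$ by $A$ changes each entry of $\hat p_{n-m}\hat A$ by a factor
in $[e^{-\Gamma},e^{\Gamma}]$. With $m$ applications of \eqref{eq:contract}, this
gives
\begin{equation}
  R(p_n^\circ,\hat p_n)
  \le e^{2\Gamma}R(p_{n-m}^\circ A,\hat p_{n-m}A)
  \le e^{2\Gamma}\bigl\{1+\epsilon^{-2}(1-\epsilon)^m\bigr\}.
  \label{eq:key}
\end{equation}
This holds path by path, however $\hat\theta_T$ depends on the data.

The variable $\Gamma$ is a continuous function of $\hat\theta_T$ and the block
$(X_{n-m},\dots,X_n)$, and it vanishes when $\hat\theta_T=\theta_0$. The law of
the block does not depend on $T$. Uniform continuity on compact sets therefore
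gives $\Gamma\to0$ in probability. As $m$ is arbitrary, \eqref{eq:key} shows that
$R(p_n^\circ,\hat p_n)\to1$ in probability. Probability vectors satisfy
$q\le R(p,q)p$ and $p\le R(p,q)q$, so $\hat p_n-p_n^\circ\to0$ in probability.

\paragraph{Step 4: from the filter to the scale.}
With $N$ standard normal, the two moments that define $\Phi$ are
\[
  \sum_kp_k\,\E\bigl[h(\mu_k+\phi_kx+\sigma_kN)^r\bigr],\qquad r=1,2 .
\]
The function $h$ is jointly continuous in $(\theta,p,x,y)$, and
$|h(y)|\le\max_j|\mu_j+\phi_jy|$. By dominated convergence, $\Phi$ is continuous.
Because the model is correctly specified,
$\It^2=\Phi(\theta_0,p_n^\circ,X_n)$. The law of $X_n$ is fixed and the simplex
is compact, so Steps~1 and~3 and uniform continuity on compact sets give
\[
  \bigl|\Ihat_t^{\mathrm{ssm}}-\It\bigr|^2
  \le\bigl|\Phi(\hat\theta_T,\hat p_n,X_n)-\Phi(\theta_0,p_n^\circ,X_n)\bigr|
  \longrightarrow0
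\]
in probability. \hfill$\square$

\end{document}
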